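\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf Bounding the number of polynomial equations needed for stable sparse recovery via a dimension-free volume inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many polynomial equations of degree $d$ are needed to determine every vector of $\R^n$ up to $C$ times its $\ell_p$-distance to the $s$-sparse vectors. Let $L=\log(en/s)$. For $n\geq 4s$, $d\geq 3$, $1\leq p\leq 3$ and $C\geq 100$, we show that the answer lies, up to absolute constants, between
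$$
s+\frac{sL}{d\log (CsL)}\qquad\mbox{and}\qquad s+\frac{sL}{d\log C}.
$$
The bounds have the same order when $C\geq (sL)^{\epsilon}$ for a fixed $\epsilon>0$, and are always within a factor $O(\log (sL))$. The lower bound applies to every polynomial system and every decoder, with no assumption on coefficients or conditioning. It rests on a Remez-type inequality for the volume of the image of a symmetric convex body under a polynomial map, whose constant does not depend on the number of variables. The decoder behind the upper bound is not known to be efficient. For suitable cubic systems, however, a linear program yields a uniform $\ell_2/\ell_2$ guarantee with an absolute constant from $O(sL)$ equations, whereas linear and quadratic systems need $\Omega(n)$.
\end{abstract}

\section{Introduction}

An underdetermined system of equations can still locate a solution that is close to sparse. For linear equations, the number required is well understood. Let $\sigma_s(x)_p$ be the $\ell_p$-distance from $x\in\R^n$ to the vectors with at most $s$ nonzero entries, and let
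$$
L=\log(en/s),
$$
all logarithms being natural. On the order of $sL$ linear equations are necessary and sufficient to recover every $x$ with $\ell_1$-error $O(\sigma_s(x)_1)$, see \cite{CRT,CDD} and \cite[Chapter~11]{FR}. This fact goes back to the width estimates of Kashin \cite{Kashin} and of Garnaev and Gluskin \cite{GG}. The same guarantee in $\ell_2$ requires a number of equations proportional to $n$ \cite{CDD}.

Sparse recovery has also been studied for nonlinear equations \cite{BE,Blumensath,OYDS}. Lauer and Ohlsson \cite{LO} consider polynomial systems
\begin{equation}\label{eq:system}
y_i=f_i(x)=\sum_{|\alpha|\leq d}a_{i\alpha}x^{\alpha},\qquad i=1,\dots,N .
\end{equation}
They treat the monomials as new unknowns and apply convex or greedy methods to the resulting linear system. Their recovery conditions become more demanding as the degree grows, and their success rates on random systems fall with it. This raises a question about the equations themselves, apart from any method: how does the least possible number of equations depend on their degree?

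We study this question for the guarantee used in the linear theory. Writing $F=(f_1,\dots,f_N)$, we ask for a decoder $\mathcal D:\R^N\to\R^n$ such that
\begin{equation}\label{eq:stable}
\|x-\mathcal D(F(x))\|_p\leq C\,\sigma_s(x)_p\qquad\mbox{for all }x\in\R^n .
\end{equation}
Let $N^*$ be the least $N$ for which this is possible in degree at most $d$. We prove in Sect.~\ref{sec:main} that, for $n\geq4s$, $d\geq3$, $1\leq p\leq3$ and $C\geq100$,
\begin{equation}\label{eq:main}
\max\left\{s,\ \frac{sL}{32\,d\log (CsL)}\right\}\ \leq\ N^*\ \leq\ 9s+\frac{160\,sL}{d\log C}.
\end{equation}
Thus the degree divides the logarithmic cost of locating the support, and no system does better by more than a factor $O(\log(sL))$. When $C\geq(sL)^\epsilon$ with $\epsilon>0$ fixed, \eqref{eq:main} gives the order of $N^*$. For constant $C$ a gap remains. In particular, the lower bound exceeds $s$ only when $L>32\,d\log(CsL)$.

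The upper bound, proved in Sect.~\ref{sec:upper}, is the simpler half. We take linear combinations of odd powers of the coordinates. This change of variables, which is the Mazur map, turns the problem into linear recovery in an $\ell_q$ quasi-norm with $q\leq 1$. It is known that a small $q$ reduces the number of measurements \cite{CS,FL,FPRU}, and we use the standard null space argument from that literature.

The lower bound, proved in Sect.~\ref{sec:lower}, is the main contribution. To our knowledge, no lower bound growing with $n$ was known for general systems of degree $d\geq 3$. Topological arguments, as in the theory of manifold widths \cite{DHM}, cannot give one, because $4s$ \emph{continuous} equations suffice for \eqref{eq:stable}.\footnote{Soft-threshold $x$ at its $(2s+1)$th largest magnitude, then apply a matrix with $4s$ rows that is injective on $2s$-sparse vectors. This gives \eqref{eq:stable} with $C=3$.} The entropy bounds of \cite{CDPW} require both the encoder and the decoder to be Lipschitz. Other work on guarantees like \eqref{eq:stable} for nonlinear observations relates them to restricted isometry properties or proves them for particular models \cite{KG,CM}. Here the decoder is arbitrary, and the coefficients in \eqref{eq:system} may be arbitrarily ill-conditioned.

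The tool behind the lower bound is developed in Sect.~\ref{sec:volume}. For every symmetric convex body $K\subset\R^n$, every $x\in K$ and every $0<\theta\leq1$, we show that
\begin{equation}\label{eq:doubling}
\vol F(K)\leq\left(\frac{(3Nd)^8}{\theta}\right)^{Nd}\vol F(x+\theta K).
\end{equation}
What matters is that $n$ does not appear. For linear maps such an inequality is a matter of scaling, and for $N=1$ it follows from Chebyshev's inequality on a segment. In general the image can be thin and curved, as it is for $F=(f,f^2+\tau g)$ with a tiny $\tau$, so that passing to convex hulls loses everything.

Dimension-free results are available for sublevel sets of a polynomial \cite{NSV} and for the regularity of polynomial images of measures \cite{KZ}, but \eqref{eq:doubling} needs an upper bound on the volume of the whole image. Quantitative Sard theory \cite{YC} provides bounds of that kind, with constants exponential in $n$ \cite[Theorem~G]{LRT}. Our proof borrows an idea from Katz and Rogers \cite{KR}: replace a family of curves by an algebraic selection, and combine B\'ezout's theorem with the fact that a Jacobian is polynomial along the curves. Their constants come from quantifier elimination in fixed dimension. We control the constant by describing each curve through finitely many Taylor coefficients, taken at a point where a Jacobian minor is largest.

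Two extensions follow. Section~\ref{sec:cubic} shows that cubic equations, decoded by $\ell_1$-minimization on the monomials and extraction of roots as in \cite{LO}, achieve \eqref{eq:stable} for $p=2$ with an absolute constant and $O(sL)$ equations. It also shows that quadratic equations need $\Omega(n)$. Section~\ref{sec:carl} derives a form of Carl's inequality \cite{Carl} for polynomial encoders, which applies to any symmetric convex class of signals.

\section{Degree versus number of equations}
\label{sec:main}

This section proves \eqref{eq:main}, using one result whose proof is postponed to Sect.~\ref{sec:volume}. Throughout, a \emph{system of degree $d$} is a map $F:\R^n\to\R^N$ whose components are real polynomials of degree at most $d$, where $d,N\geq1$. We write
$$
m=Nd .
$$

\begin{definition}
A system $F$ is \emph{$(s,p,C)$-stable} if some map $\mathcal D:\R^N\to\R^n$ satisfies \eqref{eq:stable}. The least $N$ for which an $(s,p,C)$-stable system of degree $d$ exists is denoted by $N^*$.
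\end{definition}

The main result is stated in the following range. Each of its halves is proved in a wider one.

\begin{assumption}\label{ass:range}
The parameters satisfy $s\geq1$, $n\geq4s$, $d\geq3$, $1\leq p\leq3$ and $C\geq100$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:range}, the bounds \eqref{eq:main} hold. In particular, if also $C\geq(sL)^{\epsilon}$ with $\epsilon>0$, then $N^*$ is of order $s+sL/(d\log C)$, with constants depending only on $\epsilon$.
\end{theorem}

For example, with $C$ fixed, $O(s)$ equations suffice as soon as $d\geq L$. Conversely, $O(s)$ equations can suffice only if $d$ is at least of order $L/\log(sL)$.

\subsection{A sufficient number of equations}
\label{sec:upper}

Let $x^{\circ d}=(x_1^d,\dots,x_n^d)$. The systems that we use are purely nonlinear and involve only these $n$ monomials. Their coefficients come from the following standard estimate, proved in Appendix~\ref{app:matrix}.

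\begin{lemma}\label{lem:matrix}
Let $n\geq4s$, $N\geq8s$ and $\Lambda=384\,e^{12sL/N}$. There is a matrix $A\in\R^{N\times n}$ such that $\|v\|_2\leq\|Av\|_2\leq\Lambda\|v\|_2$ for every $4s$-sparse $v$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $n\geq 4s$ and $N\geq 8s$, let $d\geq3$ be odd, and let $1\leq p\leq d$. With $A$ as in Lemma~\ref{lem:matrix}, the system $F(x)=Ax^{\circ d}$ is $(s,p,C)$-stable with
$$
C=60\exp\left(\frac{12\,sL}{Nd}\right).
$$
\end{theorem}

\begin{proof}
Put $q=p/d\leq1$. Let $v\in\ker A$ and let $T$ be a set of $2s$ indices. Split $T^c$ into blocks $T_1,T_2,\dots$ of size $2s$, the last possibly smaller, in decreasing order of $|v_j|$. For $j\geq2$ we have $\|v_{T_j}\|_2\leq(2s)^{1/2-1/q}\|v_{T_{j-1}}\|_q$. Since $Av=0$ and $q\leq1$,
$$
\|v_T\|_2\leq\|Av_{T\cup T_1}\|_2\leq\Lambda\sum_{j\geq2}\|v_{T_j}\|_2\leq\Lambda\,(2s)^{1/2-1/q}\|v_{T^c}\|_q .
$$
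H\"older's inequality then gives $\|v_T\|_q\leq\Lambda\|v_{T^c}\|_q$, and therefore
\begin{equation}\label{eq:nsp}
\|v\|_q^q\leq2\Lambda^q\|v_{T^c}\|_q^q .
\end{equation}

Suppose now that $F(z)=F(x)$ and $\sigma_s(z)_p\leq\sigma_s(x)_p$. Take $v=x^{\circ d}-z^{\circ d}$, and let $T$ contain the positions of the $s$ largest entries, in magnitude, of both $x$ and $z$. Then $\|v_{T^c}\|_q^q\leq2\sigma_s(x)_p^p$. For odd $d$,
\begin{equation}\label{eq:odd}
|a-b|^d\leq2^{d-1}|a^d-b^d|,\qquad a,b\in\R,
\end{equation}
because all terms in the expansion of $(u+w)^d-(u-w)^d$ have the sign of $w$. Combining \eqref{eq:nsp} and \eqref{eq:odd} gives $\|x-z\|_p^p\leq2^p\cdot4\Lambda^q\sigma_s(x)_p^p$, so that
\begin{equation}\label{eq:fiber}
\|x-z\|_p\leq8\Lambda^{1/d}\sigma_s(x)_p .
\end{equation}
The set of such $z$ is thus compact, and $\sigma_s(\cdot)_p$ attains its minimum on each nonempty set $F^{-1}(y)$. Let $\mathcal D(y)$ be a minimizer, and define $\mathcal D$ arbitrarily elsewhere. The result follows from \eqref{eq:fiber} and $8\cdot384^{1/3}<60$.
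\end{proof}

\subsection{A necessary number of equations}
\label{sec:lower}

A stable system must send small balls around well-separated sparse vectors to disjoint sets. The next result, proved in Sect.~\ref{sec:volume}, limits the number of such sets. A \emph{symmetric convex body} is a compact convex set $K=-K$ with nonempty interior.

\begin{theorem}\label{thm:packing}
Let $F$ be a system of degree $d$, let $K\subset\R^n$ be a symmetric convex body, and let $0<\theta\leq1$. If the sets $x_1+\theta K,\dots,x_Q+\theta K$ lie in $K$ and have pairwise disjoint images under $F$, then
$$
Q\leq\left(\frac{(3m)^8}{\theta}\right)^{m}.
$$
\end{theorem}

This gives a lower bound for any norm and any model of signals.

\begin{corollary}\label{cor:model}
Let $\|\cdot\|$ be a norm on $\R^n$. Let $\Sigma\subset\R^n$ contain $Q$ points of norm at most $1$ whose pairwise distances exceed $1$. Suppose that a system $F$ of degree $d$ and a map $\mathcal D$ satisfy
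$$
\|x-\mathcal D(F(x))\|\leq C\operatorname{dist}(x,\Sigma)\qquad\mbox{whenever }\|x\|\leq2,
$$
where $C\geq1$. Then $\log Q\leq m\log\big(8C(3m)^8\big)$.
\end{corollary}

\begin{proof}
Call the points $x_1,\dots,x_Q$. Let $K$ be the ball of radius $2$ and let $\theta=1/(8C)$. Then $\theta K$ has radius $1/(4C)$ and $x_i+\theta K\subset K$. If $y\in F(x_i+\theta K)$, the hypothesis gives
$$
\|x_i-\mathcal D(y)\|\leq\frac{1+C}{4C}\leq\frac12 .
$$
This cannot hold for two different indices $i$. The images are therefore disjoint, and Theorem~\ref{thm:packing} applies.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d'$ be the largest odd integer not exceeding $d$, so that $d'\geq3\geq p$ and $d'\geq3d/4$. Apply Theorem~\ref{thm:upper} in degree $d'$ with $N=8s+\lceil160\,sL/(d\log C)\rceil$. The resulting constant is at most $60\,C^{1/10}$, which is at most $C$ because $C\geq100$. This proves the upper bound.

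Conversely, let $F$ be $(s,p,C)$-stable. It is injective on an $s$-dimensional coordinate subspace, so $N\geq s$ by invariance of domain. This suffices if $n\leq44s$, since then $L<5$. The bound is also clear if $m\geq sL$. Assume therefore that $n>44s$ and $m<sL$.

By \cite[Lemma~10.12]{FR}, there are $Q\geq(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$, any two of which share fewer than $s/2$ elements. Their indicator vectors, multiplied by $s^{-1/p}$, are $s$-sparse unit vectors whose pairwise $\ell_p$-distances exceed $1$. Since $n>44s$, we have $\log(n/4s)\geq L/2$. Corollary~\ref{cor:model} yields
$$
\frac{sL}{4}\leq m\log\big(8C(3sL)^8\big)\leq8m\log(CsL),
$$
which is the lower bound. Finally, if $C\geq(sL)^\epsilon$, then $\log(CsL)\leq(1+1/\epsilon)\log C$.
\end{proof}

\section{Volumes of polynomial images}
\label{sec:volume}

This section proves \eqref{eq:doubling} and Theorem~\ref{thm:packing}. Fix a system $F$ of degree $d$ and a symmetric convex body $K\subset\R^n$. For an $n\times N$ matrix $V$ whose columns lie in $K$, let
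$$
J_V(x)=\det\big(DF(x)\,V\big).
$$
This is a polynomial of degree at most $m-N$. Let $\Delta$ be the maximum of $|J_V(x)|$ over all such $V$ and all $x\in K$, and fix a pair $(x^*,V)$ that attains it. We compare both sides of \eqref{eq:doubling} with $\Delta$.

\begin{theorem}\label{thm:volume}
For every $x\in K$ and $0<\theta\leq1$,
\begin{align}
\vol F(x+\theta K)&\geq\left(\frac{\theta}{16m^3}\right)^{m}\Delta,\label{eq:below}\\
\vol F(K)&\leq\big(160\,m^5\big)^{m}\Delta.\label{eq:above}
\end{align}
Consequently, \eqref{eq:doubling} holds.
\end{theorem}

The last assertion follows from $16\cdot160\leq3^8$. The power of $\theta$ in \eqref{eq:doubling} cannot be improved, as is seen by taking $x=0$ and $F$ homogeneous of degree $d$ with $\vol F(K)>0$.

We use four classical facts. In the first two, $q$ is a real univariate polynomial of degree at most $k$.
\begin{itemize}
\item \emph{Markov.} On an interval of length $\ell$, $\max|q'|\leq(2k^2/\ell)\max|q|$.
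\item \emph{Chebyshev.} For $0<\lambda\leq1$, $|q(1)|\leq(4/\lambda)^k\max_{[0,\lambda]}|q|$.
\item \emph{B\'ezout.} For a square polynomial system, the number of solutions with invertible Jacobian is at most the product of the degrees.
\item \emph{Area formula.} Let $\Xi$ be a smooth map from an $N$-dimensional manifold $Z$ to $\R^N$. Then $\int_Z|\mathrm d\Xi_1\wedge\dots\wedge\mathrm d\Xi_N|$ is the integral over $y\in\R^N$ of the number of regular preimages of $y$. By Sard's theorem, it is at least $\vol\Xi(Z)$.
\end{itemize}

\subsection{The lower estimate}

It is enough to examine one $N$-dimensional slice of $x+\theta K$.

\begin{proof}[Proof of \eqref{eq:below}]
Apply Chebyshev's inequality to $u\mapsto J_V(x+u(x^*-x))$ with $\lambda=\theta/4$. Since $x^*-x\in2K$, we obtain a point $x'\in x+(\theta/2)K$ with
$$
|J_V(x')|\geq(\theta/16)^{m-N}\Delta .
$$
Let $h=\theta/(2N)$, so that $x'+V[-h,h]^N\subset x+\theta K$. For a polynomial $q$ of degree at most $m$, Markov's inequality near a maximum point of $|q|$ on $[-h,h]$ gives
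$$
\int_{-h}^h|q|\geq\frac{h}{2m^2}\max_{[-h,h]}|q|\geq\frac{h}{2m^2}|q(0)| .
$$
We apply this successively to the $N$ variables of $z\mapsto J_V(x'+Vz)$, which is the Jacobian determinant of $z\mapsto F(x'+Vz)$. Each point has at most $d^N$ regular preimages under the latter map. Hence
$$
\vol F(x+\theta K)\geq d^{-N}\int_{[-h,h]^N}|J_V(x'+Vz)|\,\mathrm dz\geq\left(\frac{\theta}{4m^3}\right)^{N}\left(\frac{\theta}{16}\right)^{m-N}\Delta,
$$
which implies \eqref{eq:below}.
\end{proof}

\subsection{The upper estimate}

If $\Delta=0$, every point of $K$ is critical for $F$, and \eqref{eq:above} follows from Sard's theorem. Assume from now on that $\Delta>0$, and set
$$
\rho=\frac1{5m^2},\qquad b=\frac{\rho}{m},\qquad r=\frac{\rho}{4Nm},\qquad G(z)=F(x^*+Vz).
$$
Each point of $F(K)$ lies on a polynomial curve that starts at $F(x^*)$. We first show that an initial piece of that curve can be reproduced by $G$, which has only $N$ variables. This requires the following lemma.

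\begin{lemma}\label{lem:markov}
Let $P$ be a real polynomial of degree at most $m$ with $|P|\leq1$ on $K$. Let $x\in K$ and $h=\sum_l\lambda_lv_l$, where $v_l\in K$, $\lambda_l\in\CC$ and $\sum_l|\lambda_l|\leq\rho$. Then $|P(x+h)-P(x)|\leq1/2$.
\end{lemma}

\begin{proof}
For $v\in K$, Markov's inequality on the segments from $x$ to $v$ and to $-v$ gives $|DP(x)(\pm v-x)|\leq2m^2$. Taking half the difference, $|DP(x)v|\leq2m^2$. This holds for all $x\in K$, so it can be iterated:
$$
|D^kP(x)[v_1,\dots,v_k]|\leq(2m^2)^k\qquad\mbox{for }v_1,\dots,v_k\in K.
$$
Taylor's formula bounds $|P(x+h)-P(x)|$ by $e^{2m^2\rho}-1=e^{2/5}-1<1/2$.
\end{proof}

\begin{lemma}\label{lem:lift}
For every $v\in K$ there is a holomorphic map $\zeta$ from the open unit disc to $\CC^N$ such that
$$
\zeta(0)=0,\qquad\|\zeta(t)\|_\infty\leq3r,\qquad G(\zeta(t))=F(x^*+rtv).
$$
\end{lemma}

\begin{proof}
Define $H(\tau,z)=F(x^*+\tau v+Vz)$ on
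$$
U=\{(\tau,z)\in\CC\times\CC^N:\ |\tau|+\|z\|_1<\rho\}.
$$
Lemma~\ref{lem:markov} applied to $J_V/\Delta$ shows that $|\det\partial_zH|\geq\Delta/2$ on $U$. If one column of $V$ is replaced by $v$, the same lemma bounds the corresponding determinant by $3\Delta/2$. By Cramer's rule, $c=(\partial_zH)^{-1}\partial_\tau H$ is holomorphic on $U$ and satisfies $\|c\|_\infty\leq3$.

For complex $t$ with $|t|<1$, consider the differential equation
$$
z'(u)=rt\,c\big((1-u)rt,\ z(u)\big),\qquad z(0)=0,\qquad 0\leq u\leq1 .
$$
Along its solution, $\|z(u)\|_\infty\leq3r|t|$, and thus $|(1-u)rt|+\|z(u)\|_1\leq4Nr|t|\leq\rho|t|$. The trajectory stays in a compact subset of $U$. It therefore exists up to $u=1$ and depends holomorphically on $t$. By the definition of $c$, the function $u\mapsto H((1-u)rt,z(u))$ has zero derivative. Hence $H(rt,0)=H(0,z(1))$, and we take $\zeta(t)=z(1)$.
\end{proof}

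We now pass from $\R^n$ to the space of polynomial curves in $\R^N$, which has dimension $m$.

\begin{proof}[Proof of \eqref{eq:above}]
\emph{Step 1: Taylor coefficients of a curve.}
For $g=(g_1,\dots,g_d)\in(\R^N)^d=\R^m$, let
$$
\gamma(t;g)=F(x^*)+\sum_{k=1}^dg_kt^k .
$$
Since $DG(0)$ is invertible, $G$ has a local analytic inverse that sends $F(x^*)$ to $0$. Write
$$
\xi(t;g)=G^{-1}(\gamma(t;g))=\sum_{k\geq1}\xi_k(g)\,t^k,\qquad\xi_k=(\xi_{k,1},\dots,\xi_{k,N}).
$$
This function is analytic in $(t,g)$ near $\{0\}\times\R^m$. Each $\xi_{k,i}$ is a real polynomial in $g$ of degree at most $k$. Indeed, $\gamma(t;g)-F(x^*)$ is linear in $g$ and divisible by $t$, so only the terms of order at most $k$ in the Taylor series of $G^{-1}$ contribute to $t^k$.

Define the polynomial
$$
\Phi(g)=\sum_{k=1}^m\sum_{i=1}^N\xi_{k,i}(g)^2,
$$
of degree at most $2m$. Its sublevel sets are compact, because $d\leq m$ and $g_k$ is the coefficient of $t^k$ in $G(\xi_1t+\dots+\xi_dt^d)$.

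Let $t_1=2/r\leq40m^4$ and $E(g)=\gamma(t_1;g)$. The map $E:\R^m\to\R^N$ is affine and onto. Given $x\in K$, put $v=(x-x^*)/2\in K$. The curve $t\mapsto F(x^*+rtv)$ equals $\gamma(t;g)$ for some $g$, and $E(g)=F(x)$. For this $g$, the vectors $\xi_k(g)$ are the Taylor coefficients of the map $\zeta$ in Lemma~\ref{lem:lift}. Parseval's identity gives $\Phi(g)\leq9Nr^2\leq9b^2/16$. Therefore
\begin{equation}\label{eq:cover}
F(K)\subset E\big(\{\Phi\leq9b^2/16\}\big).
\end{equation}

\emph{Step 2: an algebraic selection.}
Choose affine coordinates $g=(y,w)$ with $y=E(g)$ and $w\in\R^{m-N}$. By Sard's theorem, the map $\nabla_w\Phi:\R^m\to\R^{m-N}$ has a regular value $\eta$ so small that $|\langle\eta,w\rangle|\leq b^2/8$ on the compact set $\{\Phi\leq b^2\}$. Then
$$
Z=\{g:\ \nabla_w\Phi(g)=\eta,\ \ \Phi(g)<b^2\}
$$
is a smooth $N$-dimensional manifold. If $d=1$, there is no variable $w$ and $Z=\{\Phi<b^2\}$.

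For $y\in F(K)$, minimize $\Phi-\langle\eta,w\rangle$ over $\{\Phi\leq b^2\}\cap E^{-1}(y)$. By \eqref{eq:cover}, a minimizer exists and has $\Phi\leq9b^2/16+b^2/4<b^2$. It is thus an interior point of this subset of the fiber, and it belongs to $Z$. Hence $F(K)\subset E(Z)$.

\emph{Step 3: counting preimages.}
Fix $k_1,\dots,k_N\in\{1,\dots,m\}$. The map $(\xi_{k_1,1},\dots,\xi_{k_N,N})$ sends $Z$ into $[-b,b]^N$. A regular preimage of a point $\beta$ solves the $m$ equations
$$
\nabla_w\Phi=\eta,\qquad\xi_{k_i,i}=\beta_i\quad(i=1,\dots,N),
$$
and their Jacobian is invertible there because $\eta$ is a regular value. All these equations have degree at most $2m$. B\'ezout's theorem and the area formula give
\begin{equation}\label{eq:bezout}
\int_Z|\mathrm d\xi_{k_1,1}\wedge\dots\wedge\mathrm d\xi_{k_N,N}|\leq(2m)^m(2b)^N .
\end{equation}

\emph{Step 4: extrapolation from $t=0$ to $t=t_1$.}
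Let $\omega(t)$ be the pullback of $\mathrm dy_1\wedge\dots\wedge\mathrm dy_N$ under $g\mapsto\gamma(t;g)$. It is a wedge product of $N$ forms of degree at most $d$ in $t$, so
$$
\omega(t)=\sum_{k=0}^m\omega_kt^k .
$$
Its coefficients can be computed at small $t$, where $\gamma=G\circ\xi$. Write $\det DG(\xi(t;g))=\sum_{l\geq0}a_l(g)t^l$. The chain rule gives
\begin{equation}\label{eq:chain}
\omega_k=\sum_{\substack{l+k_1+\dots+k_N=k\\ l\geq0,\ k_i\geq1}}a_l\ \mathrm d\xi_{k_1,1}\wedge\dots\wedge\mathrm d\xi_{k_N,N}.
\end{equation}

For $l\leq m$, the coefficient $a_l$ does not change if the series $\xi$ is truncated after order $m$. For $g\in Z$ and complex $|t|\leq1$, the truncated series has $\ell_1$-norm at most $\sqrt{Nm}\,b\leq\rho$. Since $\det DG(z)=J_V(x^*+Vz)$, Lemma~\ref{lem:markov} and Cauchy's estimate show that $|a_l|\leq3\Delta/2$ on $Z$.

The sums \eqref{eq:chain} for $k\leq m$ contain $\binom{m+1}{N+1}\leq2^m$ terms in total. Using \eqref{eq:bezout} and $t_1\geq1$, we obtain
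$$
\vol F(K)\leq\vol E(Z)\leq\int_Z|\omega(t_1)|\leq t_1^m\cdot2^m\cdot\frac{3\Delta}{2}\cdot(2m)^m(2b)^N .
$$
As $t_1\leq40m^4$ and $2b\leq2/5$, this is at most $(160m^5)^m\Delta$.
\end{proof}

\subsection{From volumes to packings}

The images in Theorem~\ref{thm:packing} may have volume zero. Since the number of variables is irrelevant in \eqref{eq:doubling}, we can thicken them with extra variables.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Let $K'=K\times[-1,1]^N$ and $F'(x,z)=F(x)+\delta z$. The sets $F(x_i+\theta K)$ are compact and disjoint. For small $\delta>0$, the sets $F'((x_i,0)+\theta K')$ are therefore still disjoint. They lie in $F'(K')$, which has positive volume. By \eqref{eq:doubling}, each occupies at least a fraction $(\theta/(3m)^8)^m$ of that volume.
\end{proof}

\section{Cubic basis pursuit and denoising}
\label{sec:cubic}

The decoder of Theorem~\ref{thm:upper} solves a nonconvex problem. In degree three, a convex program suffices for $p=2$. We first check that three is the lowest degree in which this guarantee allows substantial compression. The argument reduces to the one given in \cite{CDD} for linear systems.

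\begin{proposition}\label{prop:quadratic}
An $(s,2,C)$-stable system of degree at most two, with $s\geq1$ and $C\geq1$, has $N\geq n/C^2$.
\end{proposition}

\begin{proof}
Assume $N<n$. Let $P$ be the orthogonal projection onto the kernel of the linear part of $F$. Its trace is at least $n-N$, so $P_{jj}\geq1-N/n>0$ for some $j$. The vector $v=Pe_j$ satisfies $F(v)=F(-v)$ and $\|v\|_2^2=v_j=P_{jj}$. Applying \eqref{eq:stable} to $v$ and $-v$ gives $\|v\|_2\leq C\sigma_s(v)_2$. Hence $P_{jj}\leq C^2(P_{jj}-P_{jj}^2)$, and so $1\leq C^2N/n$.
\end{proof}

Now let $n\geq4s$, and let $A$ have restricted isometry constant at most $1/2$ at order $4s$. A normalized Gaussian matrix with $O(sL)$ rows has this property with high probability \cite[Chapter~9]{FR}. Given $y=Ax^{\circ3}+e$ with $\|e\|_2\leq\varepsilon$, proceed as follows.
\begin{enumerate}
\item Find a minimizer $\hat\phi$ of $\|\phi\|_1$ subject to $\|A\phi-y\|_2\leq\varepsilon$.
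\item Let $u$ be the entrywise real cube root of $\hat\phi$.
\item Keep the $s$ entries of $u$ of largest magnitude, set the others to zero, and return the result $\hat x$.
\end{enumerate}
For $\varepsilon=0$, the first step is a linear program. The use of truncation to pass between error norms is familiar from the linear theory \cite{MN}.

\begin{theorem}\label{thm:cubic}
Under these conditions there is an absolute constant $c$ such that, for every $x\in\R^n$ and every $e$ with $\|e\|_2\leq\varepsilon$,
$$
\|x-\hat x\|_2\leq c\,\big(\sigma_s(x)_2+(s\varepsilon)^{1/3}\big).
$$
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_s(x)_2$. Beyond the $2s$ largest, the entries of $x$ have magnitude at most $\sigma/\sqrt s$, so $\sigma_{2s}(x^{\circ3})_1\leq\sigma^3/\sqrt s$. By \cite[Theorem~6.12]{FR} at sparsity $2s$, there is an absolute constant $c_1$ with
$$
\|x^{\circ3}-\hat\phi\|_1\leq c_1\big(\sigma_{2s}(x^{\circ3})_1+\sqrt s\,\varepsilon\big)\leq\frac{c_1}{\sqrt s}(\sigma^3+s\varepsilon).
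$$
By \eqref{eq:odd} and H\"older's inequality, every set $I$ of at most $s$ indices satisfies
$$
\|(x-u)_I\|_2\leq s^{1/6}\|x-u\|_3\leq\tau,\qquad\mbox{where }\tau=\big(4c_1(\sigma^3+s\varepsilon)\big)^{1/3}.
$$
Let $S$ and $T$ index the $s$ largest entries of $x$ and of $u$, respectively. Then
$$
\|x_{S\setminus T}\|_2\leq\|u_{S\setminus T}\|_2+\tau\leq\|u_{T\setminus S}\|_2+\tau\leq\sigma+2\tau .
$$
It follows that $\|x-\hat x\|_2\leq\|(x-u)_T\|_2+\|x_{S\setminus T}\|_2+\sigma\leq2\sigma+3\tau$.
\end{proof}

\section{General classes of signals}
\label{sec:carl}

Theorem~\ref{thm:packing} also limits what polynomial equations can achieve without sparsity. Fix a norm on $\R^n$ with unit ball $B$, and a symmetric convex body $K$. Define
$$
w_{N,d}(K)=\inf_F\ \sup\{\|x-x'\|:\ x,x'\in K,\ F(x)=F(x')\},
$$
where $F$ ranges over the systems of $N$ equations of degree $d$, and let $w_{0,d}(K)$ be the diameter of $K$. For $d=1$ this is twice the Gelfand width. Let $\mathrm e_k(K)$ be the infimum of the radii for which $2^k$ balls cover $K$. The following is a counterpart of the Carl inequalities of \cite{Carl,CDPW}, with a bound on the degree in place of linearity or Lipschitz continuity.

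\begin{corollary}\label{cor:carl}
For every $\alpha>0$ there is a constant $c_\alpha$, depending only on $\alpha$, such that for all $N,d\geq1$ and all integers $k\geq c_\alpha Nd\log(2Nd)$,
$$
\mathrm e_k(K)\leq7N^{-\alpha}\max_{0\leq l\leq N}(l+1)^\alpha\,w_{l,d}(K).
$$
\end{corollary}

\begin{proof}
Let $l\geq1$ and $\delta>w_{l,d}(K)$. Take a system $F$ of $l$ equations whose fibers in $K$ have diameter at most $\delta$. Choose a maximal family of points $x_i\in K/2$ for which the sets $F(x_i+K/8)$ are disjoint. By Theorem~\ref{thm:packing}, it has at most $\exp(O(ld\log(2ld)))$ members. By maximality, each point of $K/2$ lies in some $x_i+K/4+\delta B$. Thus that many translates of $K/2+2\delta B$ cover $K$.

Apply this successively with $l_j=\lfloor N2^{-j/(2\alpha)}\rfloor$ for $j=0,1,\dots$, stopping at the first index $j_0$ with $l_{j_0}=0$. At that point use $K\subset w_{0,d}(K)B$. Since $\sum_jl_j\leq N/(1-2^{-1/(2\alpha)})$, the resulting cover has at most $2^k$ balls if $c_\alpha$ is large enough. If $M$ is the maximum in the statement, then $w_{l_j,d}(K)\leq MN^{-\alpha}2^{j/2}$. Letting each $\delta$ decrease to the corresponding width, we get
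$$
\mathrm e_k(K)\leq\sum_{j=0}^{j_0}2^{1-j}w_{l_j,d}(K)\leq2MN^{-\alpha}\sum_{j\geq0}2^{-j/2}\leq7MN^{-\alpha}.\qedhere
$$
\end{proof}

\section{Conclusions}

We bounded from both sides the number of polynomial equations that stable sparse recovery requires. Under Assumption~\ref{ass:range}, equations of degree $d$ reduce the term $s\log(en/s)$ by a factor $d$. This is optimal when the stability constant is at least a fixed power of $sL$, and optimal within a factor $O(\log(sL))$ otherwise. The lower bound comes from a volume inequality that holds for all polynomial maps and all symmetric convex bodies.

Two questions remain open. The first is whether $(3Nd)^8$ in \eqref{eq:doubling} can be replaced by an absolute constant. That would close the gap in \eqref{eq:main} for constant $C$. In particular it would settle the case where $n$ is a fixed power of $s$, in which our lower bound is only of order $s$. The second is whether the upper bound can be attained with a polynomial-time decoder when the degree grows with $n$.

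\begin{thebibliography}{99}
\small

\bibitem{BE} A.~Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.} 23, 2013.

\bibitem{Blumensath} T.~Blumensath. Compressed sensing with nonlinear observations and related nonlinear optimization problems. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{CRT} E.~J. Cand\`es, J.~Romberg and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.

\bibitem{Carl} B.~Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. \emph{J. Funct. Anal.} 41, 1981.

\bibitem{CS} R.~Chartrand and V.~Staneva. Restricted isometry properties and nonconvex compressive sensing. \emph{Inverse Problems} 24, 2008.

\bibitem{CM} J.~Chen and A.~Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

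\bibitem{CDD} A.~Cohen, W.~Dahmen and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.} 22, 2009.

\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Optimal stable nonlinear approximation. arXiv:2009.09907, 2020.

\bibitem{DHM} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.

\bibitem{FL} S.~Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\leq1$. \emph{Appl. Comput. Harmon. Anal.} 26, 2009.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\leq1$. \emph{J. Complexity} 26, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GG} A.~Garnaev and E.~Gluskin. On widths of the Euclidean ball. \emph{Soviet Math. Dokl.} 30, 1984.

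\bibitem{Kashin} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11, 1977.

\bibitem{KR} N.~H. Katz and K.~M. Rogers. On the polynomial Wolff axioms. arXiv:1802.09094, 2018.

\bibitem{KG} N.~Keriven and R.~Gribonval. Instance optimal decoding and the restricted isometry property. arXiv:1802.09905, 2018.

\bibitem{KZ} E.~Kosov and A.~Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516, 2026.

\bibitem{LO} F.~Lauer and H.~Ohlsson. Finding sparse solutions of systems of polynomial equations via group-sparsity optimization. arXiv:1311.5871, 2013.

\bibitem{LRT} A.~Lerario, L.~Rizzi and D.~Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.

\bibitem{MN} T.~Morgan and J.~Nelson. A note on reductions between compressed sensing guarantees. arXiv:1606.00757, 2016.

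\bibitem{NSV} F.~Nazarov, M.~Sodin and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212, 2001.

\bibitem{OYDS} H.~Ohlsson, A.~Y. Yang, R.~Dong and S.~S. Sastry. Nonlinear basis pursuit. In \emph{Asilomar Conference on Signals, Systems and Computers}, 2013.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:matrix}}
\label{app:matrix}

Let $k=4s\leq N/2$, $R=\binom nk$ and $u=\log(4R)/N$. Since $4R\leq4(en/4s)^{4s}\leq(en/s)^{4s}$, we have $u\leq4sL/N$. Put
$$
\beta=2+\sqrt{2u},\qquad\delta=\frac{e^{-2u}}{48\beta},
$$
and let $A_0\in\R^{N\times n}$ have independent centered Gaussian entries of variance $1/N$.

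A given submatrix of $k$ columns has operator norm above $1+\sqrt{k/N}+t$ with probability at most $e^{-Nt^2/2}$ \cite[Chapter~9]{FR}. Hence, with probability at least $3/4$, all $R$ of these submatrices have norm at most $\beta$.

In the unit sphere of each $k$-dimensional coordinate subspace, choose a $(\delta/\beta)$-net with at most $(3\beta/\delta)^k$ points. For a fixed unit vector $v$, the lower tail bound for the $\chi^2$ distribution gives $\Pr(\|A_0v\|_2\leq t)\leq(\sqrt e\,t)^N$. The probability that $\|A_0v\|_2\leq2\delta$ at some point of some net is therefore at most
$$
R\,(3\beta/\delta)^{N/2}(4\delta)^N=R\,(48\beta\delta)^{N/2}=\frac14 .
$$

With probability at least $1/2$, both estimates hold. Approximating by net points, we then have $\delta\|v\|_2\leq\|A_0v\|_2\leq\beta\|v\|_2$ for all $k$-sparse $v$. Take $A=A_0/\delta$. Since $\beta^2\leq8+4u\leq8e^u$,
$$
\frac\beta\delta=48\beta^2e^{2u}\leq384\,e^{3u}\leq384\,e^{12sL/N}=\Lambda .
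$$

\end{document}
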